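\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\hS}{\hat{\mathbf{S}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\BC}{\mathrm{BC}}

\begin{document}

\title{The Worst-Case Seed Size for Database Matching\\ Under Noisy Column Repetitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bakirtas and Erkip showed that $\Theta(n)$ seeds let an attacker match an i.i.d.\ database with $n$ columns as if the pattern of column deletions and replications were known. Later work lowered this to $O(\log n)$ for i.i.d.\ and Markov databases. This paper determines how far the seed size can be lowered without a model for the data. We consider all databases with exponentially many rows that can be matched row by row once the pattern is known, under i.i.d.\ repetitions with deletion probability in $(0,1)$ and known memoryless noise. A seed size suffices for all of them if and only if it is $\Omega(n)$. With $o(n)$ seeds, there are such databases at every rate below capacity on which every attack mismatches almost all users. If all noise transition probabilities are positive and the rows are at Hamming distance at least $\Delta\to\infty$, the worst-case seed size is of order $n/\Delta$, up to a factor $\log\Delta$. In particular, $\omega(\log n)$ seeds suffice at linear distance. Without noise, the worst-case seed size at linear distance is instead of order $\sqrt n$, up to a factor $\log^2 n$.
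\end{abstract}

\section{Introduction}
An anonymized database can often be re-identified by aligning its rows with those of a correlated, labeled one~\cite{NS}. When the columns are indexed by time, sampling may drop some of them and duplicate others, so the columns must be aligned as well. A common aid is a set of \emph{seeds}, that is, users whose rows are already identified in both databases. The number of seeds that an attack needs measures how small a leak can expose everyone.

In~\cite{Cullina}, Cullina \emph{et al.} studied the exact alignment of random databases, and in~\cite{Shirani}, Shirani \emph{et al.} found the largest growth rate at which almost all rows can be matched. Minimax results for deterministic data, in terms of the separation between rows, appear in~\cite{CD,Chen}. None of these models has column repetitions.

In~\cite{BE22}, Bakirtas and Erkip combined noise with a repetition pattern shared by all rows. For i.i.d.\ entries and $\Theta(n^d)$ seeds, where $n$ is the number of columns, they proved that the matching capacity is $I(X;Y^S,S)$ whenever $d\ge1$. This is also the capacity when the pattern is known. In~\cite{BE23}, they reduced the seed size to order $\log n$ for i.i.d.\ and a class of Markov databases, and showed that these databases need no seeds in the absence of noise. In~\cite{BE24}, they showed that $\omega(\log n)$ seeds suffice for i.i.d.\ databases with unknown distributions. All of these results assume independent users, and their converses bound the growth rate. We know of no earlier lower bound on the number of seeds needed for matching under column repetitions.

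In this paper, we keep the repetition model, the noise model and the success criterion of~\cite{BE22}, and let the database be arbitrary. We ask only that it have exponentially many rows and that row-by-row matching succeed when the pattern is known. For this class, the seed order $d=1$ of~\cite{BE22} is exactly right whenever the deletion probability is in $(0,1)$: any linear seed size suffices, and no sublinear one does. The lower bound grows out of a small symmetry:
\[
\begin{pmatrix}1&0&1\\0&1&0\end{pmatrix}
\xleftarrow{\ \text{delete first column}\ }
\begin{pmatrix}0&1&0&1\\1&0&1&0\end{pmatrix}
\xrightarrow{\ \text{delete last column}\ }
\begin{pmatrix}0&1&0\\1&0&1\end{pmatrix}.
\]
The two outcomes differ only in the order of the rows. We build databases with nearly linearly many groups of users, each carrying its own symmetries of this kind, so that a seed helps only within its group. These databases have dependent rows, so the bound does not conflict with~\cite{BE23,BE24}.

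We then show what a better seed order requires. If all noise transition probabilities are positive, a distance of $n^a$ between rows lowers the worst-case order to exactly $1-a$. Without noise, even a linear distance lowers it only to $1/2$.

Section~\ref{sec:form} sets up the model. Section~\ref{sec:main} states the three theorems and proves their achievability and converse parts. Section~\ref{sec:concl} lists what remains open.

\noindent\emph{Notation:} We write $[n]=\{1,\dots,n\}$ and use natural logarithms. Hamming distance is $d_H$, total variation distance is $\TV$, and $\BC(P,Q)=\sum_y\sqrt{P(y)Q(y)}$. We use the standard facts that $1-\BC\le\TV\le\sqrt{1-\BC^2}$, and that $\BC$ is multiplicative over products and does not decrease on passing to marginals. ``With high probability'' (w.h.p.) means with probability tending to $1$ as $n\to\infty$.

\section{Problem Formulation}\label{sec:form}
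Definitions~\ref{def:pattern}--\ref{def:scheme} follow~\cite{BE22}. Definition~\ref{def:db} drops the i.i.d.\ assumption made there.

\begin{defn}\textbf{(Unlabeled Database)}\label{def:db}
An \emph{unlabeled database} is any $m_n\times n$ matrix $\mathbf D^{(1)}=(x_{i,j})$ over a fixed finite alphabet $\mathfrak X$ with $|\mathfrak X|\ge2$. We consider sequences of databases with $\liminf\frac1n\log m_n>0$. The limit, when it exists, is the \emph{growth rate} $R$.
\end{defn}

\begin{defn}\textbf{(Column Repetition Pattern)}\label{def:pattern}
The \emph{pattern} $\bS=(S_1,\dots,S_n)$ has i.i.d.\ entries with a fixed law $p_S$ on $\{0,\dots,s_{\max}\}$. The \emph{deletion probability} is $\delta=p_S(0)$. For a pattern $\bs$, the \emph{clean row} $x_i(\bs)$ is row $i$ with its $j$th entry written $s_j$ times. Position $t$ of a clean row comes from a column that we denote by $\pi_{\bs}(t)$. Column $j$ is \emph{retained} if $s_j>0$.
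\end{defn}

\begin{defn}\textbf{(Labeled Noisy Repeated Database)}
Let $\Theta_n$ be a uniform permutation of $[m_n]$, independent of $\bS$. Row $\Theta_n(i)$ of $\mathbf D^{(2)}$ is the output of a fixed discrete memoryless channel $W=p_{Y|X}$ with input $x_i(\bS)$. The noise is independent across rows.
\end{defn}

We write $W$ also for its products. We assume that distinct input symbols have distinct output laws, since symbols with equal laws can be merged. Thus
\[
\kappa\triangleq1-\max_{a\ne a'}\BC\big(W(\cdot|a),W(\cdot|a')\big)>0 .
\]
Let $w$ be the smallest nonzero entry of $W$. The noise is \emph{positive} if $W$ has no zero entry.

\begin{defn}\textbf{(Seeds)}
A \emph{seed} is a pair $(i,\Theta_n(i))$. The attacker receives $B_n$ seeds, with the users $i$ drawn independently and uniformly. If $B_n=\Theta(n^d)$, then $d$ is the \emph{seed order}.
\end{defn}

\begin{defn}\textbf{(Successful Matching Scheme)}\label{def:scheme}
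A \emph{scheme} knows $p_S$ and $W$, and computes an estimate $\hat\Theta_n$ from both databases and the seeds. It is \emph{successful} if $P_e\triangleq\Pr(\hat\Theta_n(J)\ne\Theta_n(J))\to0$, where $J$ is uniform on $[m_n]$.
\end{defn}

Our benchmark is the last step of the scheme in~\cite{BE22}, which matches one row at a time with the pattern in hand.

\begin{defn}\textbf{(Matchable Database)}\label{def:matchable}
In the \emph{known-pattern experiment}, $J$ is uniform on $[m_n]$ and independent of $\bS$, and one estimates $J$ from $\bS$ and $Y\sim W(\cdot|x_J(\bS))$. Given $\bS=\bs$, the row $Y$ has law
\[
Q_{\bs}=\frac1{m_n}\sum_i W(\cdot|x_i(\bs)).
\]
Let $\phi_{\bs}$ be a maximum likelihood estimator of $J$, and let $\epsilon(\bs)$ be its error probability. A sequence of databases is \emph{matchable} if $\epsilon_n\triangleq\E\,\epsilon(\bS)\to0$.
\end{defn}

\begin{defn}\textbf{(Separation)}
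A sequence of databases is \emph{$\Delta_n$-separated} if all but $o(m_n)$ rows are at Hamming distance at least $\Delta_n$ from every other row. Here $\Delta_n\in[n]$.
\end{defn}

Our goal is to find the seed sizes for which every matchable sequence, or every matchable and separated sequence, admits a successful scheme.

\section{Main Results}\label{sec:main}
We assume $0<\delta<1$, except in Remark~\ref{rem:nodel}. Let $C=\max_{p_X}I(X;Y^S,S)>0$. This is the capacity of the channel that maps a symbol to $S\sim p_S$ together with $S$ independent noisy copies of that symbol.

\begin{thm}\textbf{(Worst-Case Seed Size)}\label{thm:1}
For every noise distribution $W$:
\begin{enumerate}
\item[(i)] If $\liminf B_n/n>0$, then every matchable sequence admits a successful scheme.
\item[(ii)] If $B_n=o(n)$ and $0<R<C$, then there is a matchable sequence of growth rate $R$ on which every scheme has $P_e\to1$.
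\end{enumerate}
Hence $B_n$ seeds suffice for all matchable sequences if and only if $\liminf B_n/n>0$.
\end{thm}

\begin{thm}\textbf{(Separated Rows Under Positive Noise)}\label{thm:2}
Let the noise be positive and let $\Delta_n\to\infty$.
\begin{enumerate}
\item[(i)] If $B_n=\omega\big((n/\Delta_n)\log\Delta_n\big)$, then every matchable $\Delta_n$-separated sequence admits a successful scheme.
\item[(ii)] If $(B_n+1)\Delta_n=o(n)$ and $0<R<C$, then there is a matchable $\Delta_n$-separated sequence of growth rate $R$ on which every scheme has $P_e\to1$.
\end{enumerate}
\end{thm}

\begin{thm}\textbf{(Separated Rows Without Noise)}\label{thm:3}
Let $W$ be the identity channel.
\begin{enumerate}
\item[(i)] If $B_n=\omega(\sqrt n\log^2n)$, then every matchable $\Omega(n)$-separated sequence admits a successful scheme.
\item[(ii)] If $B_n=o(\sqrt n)$, then there is a matchable $\Omega(n)$-separated sequence on which every scheme has $P_e\to1$.
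\end{enumerate}
\end{thm}

The three converses allow unlimited computation on both databases. They hold even if the attacker chooses the seed users adaptively. The infimum of the seed orders $d\ge0$ that suffice for all matchable sequences is therefore as follows.
\begin{center}
\begin{tabular}{llc}
\hline
Noise & Separation & Worst-case seed order\\ \hline
any & none & $1$\\
positive & $n^a$, $0<a<1$ & $1-a$\\
positive & $\Omega(n)$ & $0$\\
none & $\Omega(n)$ & $1/2$\\ \hline
\end{tabular}
\end{center}

\begin{rem}\textbf{(Noiseless Setting)}
For a fixed database, noise cannot help the attacker. The last two lines of the table differ because more databases are matchable without noise. A database that is matchable under positive noise can afford to lose a further constant fraction of its columns if the noise is reduced. In the noiseless setting, only $O(\sqrt n)$ spare columns are guaranteed.
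\end{rem}

Section~\ref{sec:est} estimates the pattern with the help of some side information, and Section~\ref{sec:remove} removes that help. Section~\ref{sec:ach} proves part (i) of each theorem, and Section~\ref{sec:conv} proves part (ii).

\subsection{Pattern Estimation Using Seeds}\label{sec:est}
In an arbitrary database, adjacent columns may be equal or nearly equal, so exact deletion detection is impossible. We sample a pattern from its posterior instead. As in the classification problem of Castelli and Cover~\cite{CC}, unlabeled rows identify the mixture $Q_{\bS}$, and labeled rows name its components.

Split $[n]$ into $\lceil n/\ell\rceil$ blocks of at most $\ell$ consecutive columns, where $\ell\in[n]$. Let $Z$ list the sums of $\bS$ over the blocks. Then
\begin{equation}\label{eq:HZ}
H(Z)\le\frac{2n}{\ell}\log(s_{\max}\ell+1).
\end{equation}
Consider the following \emph{aided experiment}. Given $\bS$, draw independent pairs $(J_b,Y_b)$ as in Definition~\ref{def:matchable}. The observation $O$ consists of $B$ such pairs and $n^{12}$ further rows $Y_b$ without their indices. Draw $\hS$ from the conditional law of $\bS$ given $(Z,O)$. For one more pair $(J,Y)$, output
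\[
\hat J=\phi_{\hS}(Y).
\]
Note that $\hS$ has the same law as $\bS$, and that $J$ is independent of $(\bS,\hS)$. Given $(J,\bS,\hS)$, the row $Y$ has law $W(\cdot|x_J(\bS))$. The two patterns have the same block sums. So their clean rows have equal length, and $\pi_{\bS}(t)$ and $\pi_{\hS}(t)$ lie in the same block.

Let $\rho(j,j')$ be the fraction of rows in which columns $j$ and $j'$ differ, and put $\rho_t=\rho(\pi_{\bS}(t),\pi_{\hS}(t))$. Let $\mathcal E$ be the set of positions at which $x_J(\bS)$ and $x_J(\hS)$ differ. Then $\Pr(t\in\mathcal E\mid\bS,\hS)=\rho_t$.

\begin{lem}\textbf{(Pattern Estimation)}\label{lem:est}
For every sequence of databases:
\begin{enumerate}
\item[(a)] W.h.p., $\TV(Q_{\bS},Q_{\hS})\le n^{-5}$.
\item[(b)] $\Pr(\rho_t\ge u\mid Z)\le\ell e^{-\kappa Bu}$ for every position $t$ and every $u\ge0$.
\item[(c)] If $B\ge1$, then $\E|\mathcal E|\le s_{\max}n(1+\log\ell)/(\kappa B)$.
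\end{enumerate}
\end{lem}
\begin{proof}
Condition on $Z$. For a function $f$ of the pattern, let $P$ be the joint law of $(f(\bS),O)$. Since $P(o)\ge\sqrt{P(a,o)P(a',o)}$,
\begin{equation}\label{eq:bc}
\Pr\big(f(\bS)=a,\ f(\hS)=a'\big)=\sum_o\frac{P(a,o)P(a',o)}{P(o)}
\le\sqrt{P(a)P(a')}\;\BC(P_{O|a},P_{O|a'}).
\end{equation}
By Cauchy--Schwarz, $\sum_{a,a'}\sqrt{P(a)P(a')}$ is at most the number of possible values of $f$.

For (a), take $f(\bs)=\bs$. If $\TV(Q_{\bs},Q_{\bs'})>n^{-5}$, the unlabeled rows alone give $\BC\le(1-n^{-10})^{n^{12}/2}\le e^{-n^2/2}$. So the failure probability is at most $(s_{\max}+1)^ne^{-n^2/2}$.

For (b), take $f(\bs)=\pi_{\bs}(t)$, which has at most $\ell$ possible values. From each of the $B$ pairs, keep only $J_b$ and the $t$th entry of $Y_b$. Given $f(\bS)=j$, these are i.i.d.\ with law $W(y|x_{i,j})/m_n$. The coefficient $\BC$ in \eqref{eq:bc} for the values $j,j'$ is therefore at most $(1-\kappa\rho(j,j'))^B$. Summing over the pairs with $\rho(j,j')\ge u$ proves (b).

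For (c), integrate $\min(1,\ell e^{-\kappa Bu})$ over $u\ge0$, and sum over the at most $s_{\max}n$ positions.
\end{proof}

\subsection{Removing the Side Information}\label{sec:remove}
The attacker does not know $Z$, but a second batch of seeds makes $Z$ nearly useless. This is the pinning argument of Montanari~\cite{Montanari} and of Raghavendra and Tan~\cite{RT}.

\begin{lem}\textbf{(Removing the Block Sums)}\label{lem:pin}
For $1\le B\le n^2$, there is a scheme with $2B$ seeds such that
\[
P_e\le2\Pr(\hat J\ne J)+\sqrt{2H(Z)/B}+o(1),
\]
where $\Pr(\hat J\ne J)$ refers to the aided experiment.
\end{lem}
\begin{proof}
Extend the aided experiment to $2B$ labeled pairs. Let $F_b$ consist of the unlabeled rows, the first $b-1$ pairs, and $Y_b$. The chain rule gives
\[
\sum_{b=B+1}^{2B}I(Z;J_b\mid F_b)\le H(Z).
\]
Fix an index $b$ whose term is at most $H(Z)/B$. The best estimator of $J_b$ from $(F_b,Z)$ errs with probability at most $\Pr(\hat J\ne J)$. By Pinsker's inequality, the posteriors of $J_b$ given $F_b$ and given $(F_b,Z)$ are at expected total variation distance at most $\sqrt{H(Z)/(2B)}$. So dropping $Z$ raises the optimal error by at most this amount.

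The scheme samples $n^{12}$ rows of $\mathbf D^{(2)}$ uniformly and takes $b-1$ seeds. It applies the estimator based on $F_b$ to each row of $\mathbf D^{(2)}$ in the role of $Y_b$. For a uniformly chosen row, the input can be coupled to equal $F_b$ unless some user is drawn twice. That has probability $O(n^{24}/m_n)=o(1)$.

This gives an estimate of $\Theta_n^{-1}$. Let $\hat\Theta_n(i)$ be any row assigned to user $i$, if there is one. Each wrongly assigned row spoils at most two users, which accounts for the factor $2$.
\end{proof}

\begin{rem}\textbf{(Joint Matching)}
The same chain rule applies with $\bS$ in place of $Z$, the seed values $\Theta_n(i)$ in place of the $J_b$, and all of $\mathbf D^{(2)}$ in the conditioning. It shows that $B$ seeds come within $\sqrt{H(\bS)/(2B)}$ of the error of \emph{any} scheme that knows $\bS$. Since $H(\bS)=O(n)$, the worst-case seed order is still $1$ if the benchmark may match all rows jointly.
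\end{rem}

\subsection{Row Matching and Achievability}\label{sec:ach}
It remains to show that $\hat J=J$ w.h.p.\ in the aided experiment. With linearly many seeds and constant $\ell$, the set $\mathcal E$ has bounded size. We will show that deleting a bounded number of columns then turns an error into a near-tie in the known-pattern experiment.

Near-ties are rare in that experiment. For every $\theta>0$,
\begin{equation}\label{eq:tie}
\Pr\big(\exists\, i\ne J:\ W(Y|x_i(\bS))\ge\theta\,W(Y|x_J(\bS))\big)\le(1+1/\theta)\,\epsilon_n .
\end{equation}
Indeed, the case $\phi_{\bS}(Y)\ne J$ contributes at most $\epsilon_n$. Given $\bS=\bs$, the other case contributes at most
$\frac1{\theta m_n}\sum_y\sum_{i\ne\phi_{\bs}(y)}W(y|x_i(\bs))=\epsilon(\bs)/\theta$.

\begin{proof}[Proof of Theorem~\ref{thm:1}(i)]
Take $B=\lceil cn\rceil$, with $c>0$ so small that $2B\le B_n$ for large $n$. Fix $\ell$ and $\eta>0$.

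\textbf{1) The decoded row has high likelihood.}
We claim that w.h.p.
\begin{equation}\label{eq:lik}
W(Y|x_{\hat J}(\hS))\ge\frac{m_n}2Q_{\hS}(Y)\ge\frac{m_n}4Q_{\bS}(Y)\ge\frac14W(Y|x_J(\bS)).
\end{equation}
Given $(\bS,\hS)$, the row $Y$ has law $Q_{\bS}$. The first inequality fails on a set of $Q_{\hS}$-measure at most $2\epsilon(\hS)$. The second fails on a set of $Q_{\bS}$-measure at most $2\,\TV(Q_{\bS},Q_{\hS})$. The third always holds. Lemma~\ref{lem:est}(a) and $\epsilon_n\to0$ prove the claim.

\textbf{2) The errors lie in a small set that depends only on the user.}
For $\lambda>0$, let $T_i$ be the set of columns $j$ whose block contains some $j'$ with $\rho(j,j')\le\lambda/B$ and $x_{i,j}\ne x_{i,j'}$. Then $\E|T_J|\le n\ell\lambda/B\le\ell\lambda/c$. By Lemma~\ref{lem:est}(b), the expected number of $t\in\mathcal E$ with $\rho_t>\lambda/B$ is at most
\[
(s_{\max}\ell/c)(\lambda+1/\kappa)\,e^{-\kappa\lambda}.
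\]
Every other $t\in\mathcal E$ has $\pi_{\hS}(t)\in T_J$. So we can choose $\lambda$, and then $k$, both independent of $n$, such that the event
\[
\mathcal A=\{\pi_{\hS}(\mathcal E)\subseteq T_J,\ |T_J|\le k\}
\]
has probability at least $1-\eta$. This event depends only on $(J,\bS,\hS)$.

\textbf{3) Delete that set.}
Let $\tilde{\bS}$ be $\hS$ with its entries in $T_J$ set to zero. Let $\tilde Y$ be $Y$ without the positions $t$ for which $\pi_{\hS}(t)\in T_J$. On $\mathcal A$, all of $\mathcal E$ is removed, so $\tilde Y$ has conditional law $W(\cdot|x_J(\tilde{\bS}))$. Given $J=i$, the pattern $\tilde{\bS}$ is distributed as $\bS$ conditioned to vanish on $T_i$. Hence
\begin{equation}\label{eq:dom}
\Pr(\mathcal A,\ J=i,\ \tilde{\bS}=\bs,\ \tilde Y=y)\le\delta^{-k}\,\frac{\Pr(\bS=\bs)}{m_n}\,W(y|x_i(\bs)).
\end{equation}
On $\mathcal A$, at most $ks_{\max}$ positions are removed. Each contributes a factor at most $1$ to any likelihood, and at least $w$ to the true one. So $\mathcal A$ and \eqref{eq:lik} imply
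\[
W(\tilde Y|x_{\hat J}(\tilde{\bS}))\ge\tfrac14w^{ks_{\max}}\,W(\tilde Y|x_J(\tilde{\bS})).
\]
By \eqref{eq:tie} and \eqref{eq:dom},
\[
\Pr(\hat J\ne J)\le\eta+\delta^{-k}\big(1+4w^{-ks_{\max}}\big)\epsilon_n+o(1).
\]
As $\eta$ is arbitrary, $\Pr(\hat J\ne J)\to0$. By Lemma~\ref{lem:pin} and \eqref{eq:HZ}, the optimal scheme has
$\limsup P_e\le2\sqrt{\log(s_{\max}\ell+1)/(c\ell)}$. Letting $\ell\to\infty$ finishes the proof.
\end{proof}

With $o(n)$ seeds, $|\mathcal E|$ may be unbounded, and the factor $\delta^{-k}$ becomes too costly. We argue in two other steps. First, the decoder finds the correct clean row, though possibly under another user's name. Second, separation rules out another name. The first step is in the spirit of the link between decoding and learning mixtures in~\cite{RBO}.

\begin{lem}\textbf{(Agreement of Clean Rows)}\label{lem:clean}
If the sequence is matchable and $W$ is positive or the identity, then $x_{\hat J}(\hS)=x_J(\bS)$ w.h.p.
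\end{lem}
\begin{proof}
For the identity channel, the equality holds whenever $Q_{\hS}(Y)>0$, so Lemma~\ref{lem:est}(a) applies.

Let $W$ be positive, and condition on $\bS=\bs$ and $\hS=\bs'$. Put $f(y)=x_{\phi_{\bs}(y)}(\bs)$, and define $\nu(y)\ge0$ by
\[
m_nQ_{\bs}(y)=W(y|f(y))\,(1+\nu(y)).
\]
Define $f'$ and $\nu'$ in the same way from $\bs'$. Let $\theta=\kappa/4$. Call $y$ \emph{critical} if $\nu(y),\nu'(y)\le\theta w^2$ and $f(y)\ne f'(y)$. For critical $y$, let $t$ be the first position where $f(y)$ and $f'(y)$ differ, with symbols $a\ne a'$ there. Let $\Lambda(y)$ be the set of words that agree with $y$ outside position $t$.

Changing one symbol multiplies each likelihood by a factor in $[w,1/w]$. Hence on $\Lambda(y)$ both decoders are constant, and $\nu,\nu'\le\theta$. Any point of $\Lambda(y)$ thus determines $t$, and with it $\Lambda(y)$. So any two of these sets are equal or disjoint.

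Conditioned on such a set $\Lambda$, the $t$th symbol has a law within $\theta$ of $W(\cdot|a)$ under $Q_{\bs}$, and within $\theta$ of $W(\cdot|a')$ under $Q_{\bs'}$. By the triangle inequality,
\[
\sum_{y\in\Lambda}|Q_{\bs}(y)-Q_{\bs'}(y)|
\ge Q_{\bs}(\Lambda)\,\TV\big(Q_{\bs}(\cdot|\Lambda),Q_{\bs'}(\cdot|\Lambda)\big)
\ge(\kappa-2\theta)\,Q_{\bs}(\Lambda).
\]
Summing over $\Lambda$, the critical words have $Q_{\bs}$-measure at most $4\,\TV(Q_{\bs},Q_{\bs'})/\kappa$.

Finally, $\epsilon(\bs)$ is the mean of $\nu/(1+\nu)$ under $Q_{\bs}$, and likewise for $\bs'$. Markov's inequality now gives
\[
Q_{\bs}(f\ne f')=O\big(\epsilon(\bs)+\epsilon(\bs')+\TV(Q_{\bs},Q_{\bs'})\big),
\]
with a constant that depends only on $W$. The expectation of the right side tends to zero, and $f(Y)=x_J(\bS)$ with probability at least $1-\epsilon_n$.
\end{proof}

For the second step, we hide some columns, bound the list of nearby users, and then restore the hidden columns. The principle that a short list and a large distance give unique decoding at a slightly smaller erasure rate appears in~\cite[Theorem~3]{PSW}.

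\begin{lem}\textbf{(Separation After Deletions)}\label{lem:sep}
Consider a matchable $\Delta_n$-separated sequence, and suppose that either
\begin{enumerate}
\item[(a)] $W$ is positive, $\Delta_n\to\infty$ and $k=o(\Delta_n)$; or
\item[(b)] $W$ is the identity, $\Delta_n=\Omega(n)$ and $k=o(\sqrt n/\log n)$.
\end{enumerate}
Then $\Pr\big(\hat J\ne J,\ d_H(x_J(\hS),x_{\hat J}(\hS))\le k\big)\to0$.
\end{lem}
\begin{proof}
Obtain $\bS^\circ$ from $\hS$ by setting each entry to zero independently with probability $\gamma$. In each case we choose $\gamma$ and define a set of \emph{good} users, depending only on $\bS^\circ$, such that $J$ is good w.h.p. Let $\mathcal L$ be the set of good users whose rows differ from row $J$ in at most $k$ of the columns retained by $\bS^\circ$.

\emph{Case (a).} Take $\gamma=w^{s_{\max}}/2$. For $1\le s\le s_{\max}$, the law of $s$ noisy copies of a symbol $a$ can be written as $(1-\gamma)V_s(\cdot|a)+\gamma U_s$. Here $U_s$ is uniform, and every entry of the channel $V_s$ is at least $\gamma$. In the known-pattern experiment, reveal which component each column uses. The columns that use $U_s$ carry no information, and the others form a pattern distributed as $\bS^\circ$. So, for the pattern $\bS^\circ$ and the channels $V_s$, there is a deterministic decoder with average error at most $\epsilon_n$.

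Call a user good if this decoder identifies that user with probability at least $1/2$, given $\bS^\circ$. Then $J$ is good with probability at least $1-2\epsilon_n$. When row $J$ is sent, the decoding region of each user in $\mathcal L$ has probability at least $\gamma^k/2$. These regions are disjoint, so $|\mathcal L|\le2\gamma^{-k}$.

\emph{Case (b).} Take $\gamma=n^{-1/2}$. The likelihood ratio of the law of $\bS^\circ$ to that of $\bS$ has second moment $(1+\gamma^2(1-\delta)/\delta)^n\le e^{1/\delta}$. By Cauchy--Schwarz, $\E\,\epsilon(\bS^\circ)\le(e^{1/\delta}\epsilon_n)^{1/2}\to0$. Call $i$ good if $\phi_{\bS^\circ}(x_i(\bS^\circ))=i$. Good users have distinct clean rows, so $|\mathcal L|\le(n|\mathfrak X|)^k$.

\emph{Both cases.} Put $\beta=\gamma(1-\delta)$. Then $\beta\Delta_n\to\infty$, $k=o(\beta\Delta_n)$, and $|\mathcal L|\le e^{o(\beta\Delta_n)}$.

Given $(\bS,\hS)$, the law of $\hat J$ is within $\epsilon(\hS)+\TV(Q_{\bS},Q_{\hS})$ of uniform. The extra deletions are independent of $\hat J$, so $\hat J$ is also good w.h.p. On the event in the lemma, a good $\hat J$ belongs to $\mathcal L\setminus\{J\}$.

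Condition on $(J,\bS^\circ)$, which fixes $\mathcal L$. We may assume that row $J$ is at distance at least $\Delta_n$ from all other rows. Each column deleted by $\bS^\circ$ is retained by $\hS$ independently, with probability at least $\beta$. So for each $i\in\mathcal L\setminus\{J\}$, the distance $d_H(x_J(\hS),x_i(\hS))$ stochastically dominates $\mathrm{Binom}(\Delta_n,\beta)$. By the Chernoff bound, for large $n$ it is at most $k$ with probability at most $e^{-\beta\Delta_n/8}$. A union bound over $\mathcal L$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:2}(i) and~\ref{thm:3}(i)]
Let $B=\min(\lfloor B_n/2\rfloor,n^2)$. Take $\ell=\Delta_n$ for Theorem~\ref{thm:2} and $\ell=\lceil\sqrt n\rceil$ for Theorem~\ref{thm:3}. In both cases $H(Z)=o(B)$ by \eqref{eq:HZ}.

By Lemma~\ref{lem:est}(c), $\E|\mathcal E|$ is $o(\Delta_n)$ in the first case and $o(\sqrt n/\log n)$ in the second. So $|\mathcal E|\le k$ w.h.p.\ for some $k$ allowed in Lemma~\ref{lem:sep}. By Lemma~\ref{lem:clean}, w.h.p.
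\[
d_H\big(x_J(\hS),x_{\hat J}(\hS)\big)=d_H\big(x_J(\hS),x_J(\bS)\big)=|\mathcal E|\le k .
\]
Lemma~\ref{lem:sep} gives $\hat J=J$ w.h.p., and Lemma~\ref{lem:pin} gives a successful scheme.
\end{proof}

\begin{rem}\textbf{(No Deletions)}\label{rem:nodel}
If $\delta=0$ and the matrix $W$ is invertible, then every matchable sequence can be matched without seeds. To see this, take $B=0$ and $\ell=n$, so that $Z$ is just the observed row length. By invertibility, $\rho(\pi_{\bs}(t),\pi_{\bs}(t+1))$ is a fixed linear function of a two-position marginal of $Q_{\bs}$. By Lemma~\ref{lem:est}(a), w.h.p.\ its values for $\bS$ and $\hS$ differ by at most $n^{-4}$ for all $t$.

Choose $\tau\in(n^{-4},n^{-2})$ farther than $n^{-4}$ from every $\rho(j,j+1)$. Cut $[n]$ into segments wherever $\rho(j,j+1)>\tau$. Without deletions, every cut appears exactly once in a clean row, and by the choice of $\tau$ it appears at the same position under $\bS$ and $\hS$. So $\mathcal E$ is empty if row $J$ is constant on each segment, which fails with probability at most $n\tau$. Hence $\Pr(\hat J\ne J)\le\epsilon_n+o(1)$.
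\end{rem}

\subsection{Converse}\label{sec:conv}
All three converses use one construction. As in converses for graph matching~\cite{CK}, we exhibit symmetries that change the labeling and preserve the observations. Here they must change the pattern as well.

Call two of the symbols $0$ and $1$. The users are the triples $(g,h,u)\in[G]\times[M]\times\mathbb F_2^q$, and $g$ is the user's \emph{group}. Let $\mathbf A_1$ and $\mathbf A_2$ be binary matrices of sizes $q\times N$ and $q\times r$. The row of user $(g,h,u)$ has three parts.
\begin{itemize}
\item The \emph{core} has $N$ columns and holds $u\mathbf A_1$.
\item There are $Gr$ \emph{switches} of $2L$ consecutive columns each, and every group owns $r$ of them. The user's own switches hold the $r$ bits of $u\mathbf A_2$, with $0$ written as $0101\cdots01$ and $1$ as $1010\cdots10$. In all other switches the row is zero.
\item The \emph{header} fills the remaining columns with a word that depends only on $(g,h)$.
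\end{itemize}

A switch is \emph{loose} if the part of $\bS$ on it is all zero, or has the form $(0,\mathbf c)$ or $(\mathbf c,0)$, where $\mathbf c$ begins and ends with a nonzero entry. Switches are loose independently, each with probability at least $2\delta(1-\delta)^2$. To \emph{flip} a loose switch is to exchange $(0,\mathbf c)$ and $(\mathbf c,0)$, leaving an all-zero part unchanged.

A flip is an involution that preserves looseness and the probability of the pattern. On that switch, it exchanges the clean outputs of the two alternating words, and it preserves the clean output of the zero word.

Let $\mathcal V_g$ be the subspace of those $v\in\mathbb F_2^q$ for which $v\mathbf A_1$ vanishes on the retained core columns and $v\mathbf A_2$ vanishes on the switches of group $g$ that are not loose.

\begin{lem}\textbf{(A Seed Resolves Only Its Own Group)}\label{lem:sym}
For any headers, every scheme with $B$ seeds, even adaptively chosen, satisfies
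\[
1-P_e\le\frac BG+\E\frac1{|\mathcal V_1|}.
\]
\end{lem}
\begin{proof}
Let $\mathbf v=(v_1,\dots,v_G)\in\prod_g\mathcal V_g$ act on $(\bS,\Theta_n)$ as follows. For each $g$, flip the switches of group $g$ at which $v_g\mathbf A_2$ equals $1$. Call the new pattern $\bS'$, and set
\[
\Theta'_n(g,h,u)=\Theta_n(g,h,u+v_g).
\]
Flips do not change the spaces $\mathcal V_g$. So this is a group action on the outcomes that share these spaces. It is free and preserves probability.

By the definition of $\mathcal V_g$, we have $x_{(g,h,u)}(\bS')=x_{(g,h,u+v_g)}(\bS)$. Thus $(\bS',\Theta_n')$ and $(\bS,\Theta_n)$ put the same clean row in every position, and they give $\mathbf D^{(2)}$ the same law.

Reveal the orbit of $(\bS,\Theta_n)$ to the attacker, and fix a point of the orbit, with labeling $\Theta^*$. Given the orbit and $\mathbf D^{(2)}$, we have $\Theta_n(g,h,u)=\Theta^*(g,h,u+v_g)$, where the $v_g$ are independent and uniform on the $\mathcal V_g$. Whenever a seed falls in group $g$, reveal $v_g$ as well. At most $B$ of the $v_g$ are revealed, and the rest stay uniform. For a user in any other group $g$, the value of $\Theta_n$ is uniform over $|\mathcal V_g|$ rows. All $|\mathcal V_g|$ have the same law, so the bound follows.
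\end{proof}

For the headers we use the channel coding theorem~\cite[Ch.~5]{Gallager}: at every rate below the capacity of a discrete memoryless channel, there are codes whose maximal error probability is exponentially small in the length. We apply it to the channel that defines $C$. Such a code has linear minimum distance. Indeed, two codewords at distance $D$ lose all their differing columns with probability $\delta^D$, so the maximal error is at least $\delta^D/2$.

\begin{proof}[Proof of Theorems~\ref{thm:1}(ii) and~\ref{thm:2}(ii)]
For Theorem~\ref{thm:1}, put $\Delta_n=1$. Let $B=B_n+1$, so that $B\Delta_n=o(n)$. Use no core, let $q=r$, and let $\mathbf A_2$ be the identity matrix. Choose
\[
r=\Big\lfloor\Big(\frac n{B\Delta_n}\Big)^{1/4}\Big\rfloor,\qquad L=r\Delta_n,\qquad G=rB,\qquad M=\Big\lceil\frac{e^{nR}}{G2^r}\Big\rceil .
\]
Then $r\to\infty$, the growth rate is $R$, and the switches occupy $2r^3B\Delta_n\le2n/r$ columns. The header thus has length $n-o(n)$. Since $R<C$, we can take the $GM$ headers from a code as above.

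Rows with different headers are at distance $\Omega(n)$. Distinct rows with the same header are at distance at least $2L$. So the sequence is $\Delta_n$-separated.

Given the pattern, decode the header first and then the $r$ switches of the decoded group. By the Bhattacharyya bound, the second step fails with probability at most $r(1-(1-\delta)\kappa)^{2L}$. This tends to zero because $L\ge r$, so the sequence is matchable.

Finally, $\dim\mathcal V_1$ is the number of loose switches of group $1$. Lemma~\ref{lem:sym} gives
\[
1-P_e\le\frac1r+\big(1-\delta(1-\delta)^2\big)^r\to0 .
\]
If only $\liminf B_n/n=0$, use this database along a subsequence and a reliable code of rate $R$ for the other $n$. This proves the last sentence of Theorem~\ref{thm:1}.
\end{proof}

\begin{rem}\textbf{(A Capacity That Jumps at $d=1$)}
In this construction, take $\Delta_n=1$ and $B=\lceil n/\log n\rceil$, and draw the header entries i.i.d.\ from $p_X$. Each row then follows the law of~\cite{BE22} on all but $o(n)$ columns, and users are independent across clusters of size $2^r=n^{o(1)}$. For $R<I(X;Y^S,S)$, random coding gives $\epsilon_n\to0$ in probability. By Theorem~\ref{thm:1}(i), all these rates are achievable with any seed order $d\ge1$, as in~\cite{BE22}. By Lemma~\ref{lem:sym}, no positive rate is achievable with any $d<1$.
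\end{rem}

For Theorem~\ref{thm:3}, the core supplies a linear distance but falls slightly short of identifying $u$. The switches must supply the rest.

\begin{proof}[Proof of Theorem~\ref{thm:3}(ii)]
Let $B=B_n+1$ and $\lambda=(\sqrt n/B)^{1/3}\to\infty$. Take $L=M=1$ and
\[
N=\lfloor n/2\rfloor,\qquad r=\lceil\lambda\sqrt n\rceil,\qquad G=\lceil\lambda B\rceil,\qquad q=\lfloor(1-\delta)(N+r)\rfloor .
\]
The switches occupy $O(n/\lambda)$ columns, and the growth rate is $\frac{1-\delta}2\log2$. Take the $G$ headers from a code as above, of length $n/2-o(n)$.

Draw $\mathbf A_1$ and $\mathbf A_2$ uniformly at random. Since $q/N\to1-\delta<1$, a union bound over $u\ne0$ shows that w.h.p.\ every such $u\mathbf A_1$ has weight at least $\alpha n$, for some $\alpha=\alpha(\delta)>0$.

Given the pattern, a switch shows its bit unless both its columns are deleted. So the number of visible coordinates of $(u\mathbf A_1,u\mathbf A_2)$ has variance $O(n)$ and mean
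\[
(1-\delta)N+(1-\delta^2)r\ge q+\delta(1-\delta)r .
\]
As $r=\omega(\sqrt n)$, its excess over $q$ tends to infinity in probability. A uniform binary $q\times(q+j)$ matrix has rank $q$ with probability at least $1-2^{-j}$. Hence the average of $\epsilon_n$ over the matrices tends to zero. We can therefore fix matrices for which the sequence is both matchable and $\Omega(n)$-separated.

A switch fails to be loose only when both its columns are retained. So the number of equations that define $\mathcal V_1$ has variance $O(n)$ and mean
\[
(1-\delta)N+(1-\delta)^2r\le q+1-\delta(1-\delta)r .
\]
Thus $\dim\mathcal V_1\to\infty$ in probability. Since $B/G\le1/\lambda\to0$, Lemma~\ref{lem:sym} gives $P_e\to1$.
\end{proof}

\section{Conclusion}\label{sec:concl}
We have determined the worst-case seed order for databases with exponentially many rows that can be matched row by row given the pattern. When the deletion probability is in $(0,1)$, the linear seed size of~\cite{BE22} suffices for all of them and cannot be lowered. A separation of $n^a$ brings the order down to $1-a$ under positive noise, while linear separation brings it down only to $1/2$ without noise.

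The bounds in Theorems~\ref{thm:2} and~\ref{thm:3} still differ by factors of order $\log\Delta_n$ and $\log^2n$. We also leave open the exact order for separated databases under other channels with zero entries, and for sublinear separation in the noiseless setting.

\begin{thebibliography}{99}
\bibitem{NS} A.~Narayanan and V.~Shmatikov, ``Robust de-anonymization of large sparse datasets,'' in \emph{Proc. IEEE Symp. Security and Privacy}, 2008.
\bibitem{Cullina} D.~Cullina, P.~Mittal, and N.~Kiyavash, ``Fundamental limits of database alignment,'' in \emph{Proc. IEEE ISIT}, 2018, arXiv:1805.03829.
\bibitem{Shirani} F.~Shirani, S.~Garg, and E.~Erkip, ``A concentration of measure approach to database de-anonymization,'' in \emph{Proc. IEEE ISIT}, 2019, arXiv:1901.07655.
\bibitem{CD} O.~Collier and A.~S. Dalalyan, ``Minimax rates in permutation estimation for feature matching,'' \emph{J. Mach. Learn. Res.}, vol.~17, 2016.
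\bibitem{Chen} S.~Chen, S.~Jiang, Z.~Ma, G.~P. Nolan, and B.~Zhu, ``One-way matching of datasets with low rank signals,'' arXiv:2204.13858, 2022.
\bibitem{BE22} S.~Bakirtas and E.~Erkip, ``Seeded database matching under noisy column repetitions,'' in \emph{Proc. IEEE ITW}, 2022, arXiv:2202.01724.
\bibitem{BE23} S.~Bakirtas and E.~Erkip, ``Database matching under noisy synchronization errors,'' arXiv:2301.06796, 2023.
\bibitem{BE24} S.~Bakirtas and E.~Erkip, ``Distribution-agnostic database de-anonymization under obfuscation and synchronization errors,'' arXiv:2404.01366, 2024.
\bibitem{CC} V.~Castelli and T.~M. Cover, ``On the exponential value of labeled samples,'' \emph{Pattern Recognit. Lett.}, vol.~16, 1995.
\bibitem{Montanari} A.~Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol.~19, 2008.
\bibitem{RT} P.~Raghavendra and N.~Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{Proc. ACM-SIAM SODA}, 2012.
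\bibitem{RBO} E.~Romanov, T.~Bendory, and O.~Ordentlich, ``On the role of channel capacity in learning Gaussian mixture models,'' in \emph{Proc. COLT}, 2022, arXiv:2202.07707.
\bibitem{PSW} F.~Pernice, O.~Sprumont, and M.~Wootters, ``List-decoding capacity implies capacity on the $q$-ary symmetric channel,'' arXiv:2410.20020, 2024.
\bibitem{CK} D.~Cullina and N.~Kiyavash, ``Improved achievability and converse bounds for Erd\H{o}s--R\'enyi graph matching,'' in \emph{Proc. ACM SIGMETRICS}, 2016.
\bibitem{Gallager} R.~G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\end{thebibliography}

\end{document}
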